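\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Bilevel sweeping control of crowd motion: a normal maximum
principle and a characterization of near-optimality for large crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bilevel problem of Cao, Khalil, Mordukhovich, Nguyen and Pereira.
A coordinator steers $N$ non-overlapping disks, and the population of each disk,
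swept by a truncated normal cone, minimizes its effort. We assume uniformly
bounded Lipschitz data, solvable lower level problems, and convex velocity-cost
sets whose velocities, at both levels, include a fixed ball about the origin.
We first prove a maximum principle in Gamkrelidze's form whose cost multiplier
equals one and whose mean adjoint is bounded independently of $N$. Our main result
replaces the multipliers of the pairs of disks by one pressure field, and gives
conditions that are necessary and sufficient for global optimality up to a
vanishing error. For a suitable field, the mean defect of any feasible strategy in
these conditions equals its excess cost per group up to
$O(N^{-c/\log(2\kappa)})$ if there are $\kappa$ types of groups, and up to
$O(e^{-c\sqrt{\log N}})$ in any case. The bounds are uniform in the radius and in
the initial configuration within a fixed ball, close packings included. An example
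shows that the exact maximum principle alone is not sufficient, even as
$N\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a crowd is evacuated in organized groups, decisions are taken at two levels.
A coordinator moves the region assigned to each group and keeps the regions apart.
Each group follows its region as cheaply as it can, helped by a bounded push from
the boundary. Khalil and Pereira \cite{KP19} modeled this by a bilevel sweeping
control problem. Cao, Khalil, Mordukhovich, Nguyen and Pereira \cite{source} stated
necessary optimality conditions for $N$ groups in the plane.

Our aim is to strengthen those conditions in two respects. They should always
involve the cost, and they should be able to certify that a strategy is close to
the global optimum. The second requirement is the harder one, since both the
non-overlapping constraints and the sweeping dynamics are nonconvex.

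Let $B$ be the closed unit disk of $\R^2$ and $D=RB$. Group $i$ occupies $D+y^i$,
its population is located at $x^i$, and $z^i:=x^i-y^i$. The time $T$ and the points
$y_0^i$, with $\|y^i_0-y^j_0\|\ge2R$ for $i\ne j$, are given. The upper level problem is
\begin{align*}
(P_H)\qquad \text{Minimize }\ &J_H:=\sum_{i=1}^N\Big[g^i(y^i(T))
  +\alpha^i\int_0^T\|u^i\|^2dt\Big]\\
\text{subject to }\ &\dot y^i=v^i\in V^i\ \text{ a.e.},\qquad y^i(0)=y_0^i,\\
&\|y^i(t)-y^j(t)\|\ge 2R\quad\text{for all $t$ and } i\ne j,\\
&(x^i,u^i)\text{ solves }(P_L^i(y^i)),
\end{align*}
and the lower level problems, in which $x^i(0)\in D+y_0^i$ is free, are
\begin{align*}
(P_L^i(y^i))\qquad \text{Minimize }\ &\int_0^T\|u^i\|^2dt\\
\text{subject to }\ &\dot x^i=f^i(x^i,u^i)-\xi^i,\quad
 \xi^i\in N_D(z^i)\cap M^iB,\quad u^i\in U^i\ \text{ a.e.},\\
&z^i(t)\in D\quad\text{for all }t.
\end{align*}
The problem of \cite{source} is the case $g^i=\frac12\|\cdot\|^2$, $\alpha^i=0$.
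Weights $\alpha^i\ge0$ let the coordinator account for the efforts. The reaction is
$\xi^i=a^iz^i/R$, where $a^i\in[0,M^i]$ and $a^i=0$ when $\|z^i\|<R$.

A \emph{process} is a tuple $(y,x,v,u)$ that satisfies all the constraints except,
possibly, lower level optimality. It is a \emph{feasible strategy} if each
$(x^i,u^i)$ also solves $(P_L^i(y^i))$. We write $J^*$ for the infimum of $J_H$ over
feasible strategies.

The conditions of \cite[Theorem 3.1]{source} are in Gamkrelidze's form
\cite{AKP} and are stated under partial calmness. The same approach is used in
\cite{PK21} for one group and minimum time. In both, the cost multiplier may
vanish, and the example of \cite{source} is verified with such a multiplier. Recent
results on sweeping control, such as \cite{CZ,BRB,CMNP}, allow much more general
moving sets. They concern a single level and give necessary conditions.
Theorem~\ref{thm:exact} below gives the cost multiplier one, with bounds that are
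uniform in $N$ and $R$. It needs one hypothesis absent from \cite{source}, namely
$0\in\operatorname{int}V^i$.

Theorem~\ref{thm:main}, the main result, concerns sufficiency. Classical
verification functions \cite{V93} would depend here on $4N$ state variables. We show
that, up to an error that vanishes as $N\to\infty$, functions of $(t,y)\in[0,T]\times\R^2$
are enough, with a single pressure coupling the groups. For continuous crowds
under a density cap, the pressure as a multiplier is studied by Cardaliaguet,
M\'esz\'aros and Santambrogio \cite{CMS}. Hard disks need not behave like such a
continuum, because they can jam \cite{MRSV}. Continuum limits under distance
constraints were obtained for control on the line in \cite{CC} and for static hard
spheres in \cite{BB}. Our main step is to realize any motion whose density does not
exceed that of the hexagonal packing by actual disks and their populations, with a
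quantitative loss, even when streams cross.

Several tools are borrowed. The smoothing of the truncated cone, combined with
Ekeland's principle, follows \cite{PK21}, and the change of time goes back to
\cite{DM}. That many agents make a duality gap small is an idea of Aubin and Ekeland
\cite{AE}. Rearranging well separated disks by tilings and grid routing is done in
\cite{DFKMS}. Our nested lanes are a form of the lamination used for divergence-free
fields, see \cite{GN}.

\medskip
\noindent{\bf Notation.} $N_D$ is the normal cone of convex analysis, $\partial^C$
the Clarke subdifferential, and $\Lip$ the Lipschitz constant in the space variable.
Points are \emph{$d$-separated} if their mutual distances are at least $d$. The
letter $C$ denotes constants that depend only on $T$ and on the numbers $K,\beta$ of
Section~\ref{sec:ass}.

Section~\ref{sec:ass} lists the assumptions and Section~\ref{sec:cond} states the
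two theorems. They are proved in Section~\ref{sec:proof} and applied in
Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

\section{Assumptions}\label{sec:ass}

There are $K\ge1$ and $\beta>0$ such that the following hold for every $i$.
\begin{itemize}
\item[A1] $f^i(x,\cdot)$ is Borel, $f^i(\cdot,u)$ is $K$-Lipschitz, and $\|f^i\|\le K$.
\item[A2] $U^i\subset\R^m$ is compact, $\alpha^i\ge0$, $\alpha^i\|u\|^2\le K$ on $U^i$,
and the sets
\[E^i(x):=\{(f^i(x,u),e):u\in U^i,\ \alpha^i\|u\|^2\le e\le K\}\]
are closed and convex.
\item[A3] $V^i$ is closed and convex, and $\beta B\subset V^i\subset KB$.
\item[A4] $\beta B\subset f^i(x,U^i)$ for all $x$, and $M^i\ge\beta$.
\item[A5] $g^i$ is $C^1$, $0\le g^i\le K$, $\|\nabla g^i\|\le K$, $\|y_0^i\|\le K$, and
$0<R\le K$.
\item[A6] $(P_L^i(y^i))$ has a solution whenever it has an admissible pair.
\end{itemize}
Let $\Omega$ be the smallest closed disk about the origin that contains all the sets
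$y_0^i+TV^i$. The centers never leave $\Omega$, so $\frac12\|\cdot\|^2$ fits A5 after
a modification away from $\Omega$.

For the problem of \cite{source}, these assumptions follow from its H1--H4 and the
existence part of its H6, except for the inclusion $\beta B\subset V^i$. That
inclusion rules out sets $V^i$ that are segments. We do not use the restriction H5 on
the truncation level, the interiority part of H6, or the partial calmness H7.
Calmness is avoided for an elementary reason. By A6, the lower level pairs of a
process can be replaced by optimal ones, and this does not increase $J_H$. Hence
\begin{equation}\label{eq:flat}
J^*=\inf\{J_H:\ (y,x,v,u)\text{ is a process}\}.
\end{equation}

Two groups have the same \emph{type} if they share $(f^i,U^i,V^i,M^i,g^i,\alpha^i)$.
The number of types is $\kappa\in\{1,\dots,N\}$, and it is not restricted.

\section{Necessary and sufficient optimality conditions}\label{sec:cond}

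We begin with the exact conditions. Given $q_H^i,q_L^i\in\R^2$ and scalars $\nu_L^i$
and $\nu_H^{ij}=\nu_H^{ji}$, put
\begin{gather}
p_L^i:=q_L^i-\nu_L^iz^i,\qquad
p_H^i:=q_H^i+\nu_L^iz^i+\sum_{j\ne i}\nu_H^{ij}(y^i-y^j),\label{eq:p}\\
H_H:=\sum_{i=1}^N\Big[\la p_H^i,v^i\ra+\la p_L^i,f^i(x^i,u^i)-a^iz^i/R\ra
-\alpha^i\|u^i\|^2\Big].\notag
\end{gather}

\begin{theorem}\label{thm:exact}
Assume A1--A6 and let $(y,x,v,u)$ be an optimal strategy. There are Lipschitz arcs
$q_H^i,q_L^i$, non-increasing functions $\nu_H^{ij}$ and bounded measurable functions
$\nu_L^i$ with the following properties. Each $\nu_H^{ij}$ is constant on the
intervals where $\|y^i-y^j\|>2R$. Each $\nu_L^i$ is constant on the intervals where
$\|z^i\|<R$, and non-increasing on the open intervals where $a^i=0$ a.e. Moreover:
\begin{enumerate}
\item Bounds. $\sum_i(\|p_H^i\|+\|p_L^i\|)\le CN$ a.e., and
$R^2\sum_{i<j}\nu_H^{ij}(0)\le CN$.
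\item Adjoint equations. Almost everywhere,
\[
\dot q_L^i=-r^i+\frac{a^i}{R}p_L^i+\nu_L^i\dot z^i,\qquad
\dot q_H^i=-\frac{a^i}{R}p_L^i-\nu_L^i\dot z^i-\sum_{j\ne i}\nu_H^{ij}(v^i-v^j).
\]
If $f^i$ is $C^1$ in $x$, then $r^i=\nabla_xf^i(x^i,u^i)^Tp_L^i$, so that
$-(\dot q_H^i,\dot q_L^i)=\nabla_{(y^i,x^i)}H_H$. In general, $(\nu_L^i(t),r^i(t))$ is
a convex combination of pairs $(\nu,r)$ such that, when $\nu$ replaces $\nu_L^i(t)$
in \eqref{eq:p}, conditions 4 and 5 hold and
$r\in\partial^C\la p_L^i,f^i(\cdot,u^i)\ra(x^i)$. Only $\nu=\nu_L^i(t)$ occurs when
$\|z^i(t)\|<R$.
\item Boundary conditions. $\nu_H(T)=0$, $\nu_L(T)=0$, and
\[q_H^i(T)=-\nabla g^i(y^i(T)),\qquad q_L^i(T)=0,\qquad p_L^i(0)\in N_D(z^i(0)).\]
\item Lower level maximum condition. For a.e.\ $t$, $u^i(t)$ maximizes
$\la p_L^i,f^i(x^i,u)\ra-\alpha^i\|u\|^2$ over $U^i$. If $a^i(t)>0$, then $a^i(t)$
maximizes $-a\la p_L^i,z^i\ra$ over $[0,M^i]$.
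\item Upper level maximum condition. For a.e.\ $t$, $v^i(t)$ maximizes
$\la p_H^i,v\ra$ over $V^i$.
\item Conservation law. $H_H$ is a.e.\ equal to a constant.
\end{enumerate}
\end{theorem}

It matters that the cost multiplier is one. With cost multiplier zero, the choice
$\nu_H=0$, $\nu_L\equiv1$, $q_L=-q_H=z$ gives $p_H=p_L=0$. It satisfies the adjoint
equations and the maximum conditions along every process, and the nontriviality
condition of \cite{source} accepts it unless $z\equiv0$. On the other hand, unlike
\cite{source}, we do not assert that $\nu_L^i$ is monotone while the boundary pushes.
No subgradient of the lower level value function is needed or described.

We turn to the main result. Let
\[\varrho:=\frac1{2\sqrt3\,R^2N}\]
be the density of the hexagonal packing when each disk has mass $1/N$, and let
\[
\mathcal H^i(y,p_H,p_L):=\max_{v\in V^i}\la p_H,v\ra
+\max_{u\in U^i}\big[\la p_L,f^i(y,u)\ra-\alpha^i\|u\|^2\big]+M^i\|p_L\|.
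\]
A \emph{field of multipliers} consists of a Lipschitz, compactly supported pressure
$P:[0,T]\times\R^2\to[0,\infty)$, and of $C^1$ maps $\psi^i$ and $\hat p_L^i$ from
$[0,T]\times\Omega$ to $\R$ and $\R^2$. With $\hat p_H^i:=-\nabla_y\psi^i-\hat p_L^i$,
they must satisfy
\begin{equation}\label{eq:field}
\mathcal H^i(y,\hat p_H^i,\hat p_L^i)-\partial_t\psi^i\le P\ \text{ on }[0,T]\times\Omega,
\qquad \psi^i(T,\cdot)\le g^i\ \text{ on }\Omega .
\end{equation}
The \emph{tolerance} of the field is
\[
\omega:=N^{-1/4}\int_0^T\big(\varrho\|P(t,\cdot)\|_{L^1}+\Lip P(t,\cdot)\big)dt
+N^{-1/2}\max_i\|\hat p_L^i\|_{C^1}.
\]
Given a process, evaluate $P$, $\psi^i$, $\hat p^i_H$, $\hat p^i_L$ and $\mathcal H^i$
at $(t,y^i(t))$, and put
\[h^i:=\la\hat p_H^i,v^i\ra+\la\hat p_L^i,f^i(y^i,u^i)-\xi^i\ra-\alpha^i\|u^i\|^2 .\]
The \emph{defect} $\Delta$ of the process is the sum of four nonnegative terms:
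\begin{align*}
\Delta_1&:=\frac1N\sum_i\int_0^T(P+\partial_t\psi^i-\mathcal H^i)\,dt
&&\text{(adjoint relation)},\\
\Delta_2&:=\frac1N\sum_i\big[g^i(y^i(T))-\psi^i(T,y^i(T))\big]
&&\text{(boundary condition)},\\
\Delta_3&:=\frac1N\sum_i\int_0^T(\mathcal H^i-h^i)\,dt
&&\text{(maximum conditions on $v$, $u$, $\xi$)},\\
\Delta_4&:=\Big|\varrho\iint P\,dy\,dt-\frac1N\sum_i\int_0^TP(t,y^i(t))\,dt\Big|
&&\text{(complementarity)}.
\end{align*}
A small $\Delta_4$ means that the pressure acts only where the crowd is nearly close packed.

\begin{theorem}\label{thm:main}
Assume A1--A6. There is an absolute constant $c>0$ such that, with
\[
\eps_N:=\min\big\{N^{-c/\log(2\kappa)},\ e^{-c\sqrt{\log N}}\big\},
\]
the following statements hold.
\begin{enumerate}
\item Sufficiency. For every field of multipliers and every feasible strategy,
\[(J_H-J^*)/N\le\Delta+C\omega .\]
\item Necessity. There is a field of multipliers, depending on $i$ only through the
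type, such that $\omega\le C\eps_N$, $\varrho\iint P\le C$, and every feasible strategy
satisfies
\[\big|(J_H-J^*)/N-\Delta\big|\le C\eps_N .\]
In particular, $\Delta\le C\eps_N$ for every optimal strategy.
\end{enumerate}
\end{theorem}

The constant $C$ does not depend on $N$, $R$, $\kappa$ or the initial configuration.
One field serves all strategies. The error is a negative power of $N$ when the number
of types is bounded, and it tends to zero even if all the groups differ.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:exact}}

In this subsection the optimal strategy carries a star.

\emph{Step 1: approximating problems.} For $k>4/R$, let $\chi_k$ be smooth and
non-decreasing, equal to $0$ on $[0,R-1/k]$ and to $1$ on $[R,\infty)$. In problem
$(Q_k)$ one chooses points $x^i(0)\in D+y_0^i$, an integrable function $s\ge1/2$, and
a measurable $w=(u,v,a)$. Here $u^i\in U^i$, $v^i\in V^i$, $a^i\in[0,M^i]$, and
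$a^i(t)=0$ whenever $a^{i*}(t)=0$. With $b^i:=a^i\chi_k(\|z^i\|)/R$, the constraints are
\begin{gather*}
\dot y^i=sv^i,\quad \dot x^i=s\,[f^i(x^i,u^i)-b^iz^i],\quad \dot\tau=s,\quad
y(0)=y_0,\quad\tau(0)=0,\\
\|z^i\|\le R+1/k,\qquad \|y^i-y^j\|\ge2R-1/k .
\end{gather*}
The cost is
\[
I:=\sum_i\Big[g^i(y^i(T))+\alpha^i\int_0^Ts\|u^i\|^2dt\Big]+c_0|\tau(T)-T|,
\qquad c_0:=NK^2 .
\]
The optimal strategy, with $s=1$, is admissible and has $I=J^*$.

We claim that $\inf(Q_k)\to J^*$. Take admissible elements of $(Q_k)$ and use $\tau$ as
time. If $\tau(T)>T$, stop at time $T$. If $\tau(T)<T$, let everybody rest until $T$,
as A3 and A4 permit. By the choice of $c_0$, the cost does not increase. The resulting
arcs $(y^i,x^i,\int\alpha^i\|u^i\|^2)$ are equi-Lipschitz. Their state-velocity pairs
lie within $O(1/k)$ of the graph of
\[V^i\times\big(E^i(x^i)-(N_D(z^i)\cap M^iB)\times\{0\}\big),\qquad z^i\in D .\]
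This multifunction is bounded, with closed graph and convex values. By the closure
theorem for differential inclusions and measurable selection, every uniform limit
comes from a process whose cost is at most the limit of the costs. The claim follows
from \eqref{eq:flat}.

The admissible set of $(Q_k)$ is complete, and $I$ is continuous, for the distance
\[\|x(0)-x'(0)\|+\int_0^T\big(|s-s'|+\mathbf 1_{w\ne w'}\big)dt .\]
Ekeland's principle gives numbers $\epsilon_k\to0$ and admissible elements, indexed by
$k$, within $\epsilon_k$ of the optimal strategy. Each minimizes $I$ plus $\epsilon_k$
times the distance to itself. Along a subsequence, for a.e.\ $t$, we have
$s_k(t)\to1$ and $w_k(t)=w^*(t)$ for large $k$.

\emph{Step 2: convergence.} Clearly $y_k\to y^*$ in $W^{1,1}$. We omit the index $i$.
The map $z\mapsto\chi_k(\|z\|)z$ is monotone, and $a^*\chi_k(\|z^*\|)=a^*$. Hence
\[\tfrac d{dt}\|z_k-z^*\|\le K\|x_k-x^*\|+e_k,\qquad \|e_k\|_{L^1}\to0,\]
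and $z_k\to z^*$ uniformly by Gronwall's lemma. The dynamics then give
$b_kz_k\to a^*z^*/R$ weakly in $L^1$. Both $b_k$ and $a^*$ vanish where $\|z^*\|<R$,
so testing with $z^*$ gives $\int(a^*/R-b_k)\to0$. Since $b_k\le a_k/R$ and
$a_k\to a^*$ in $L^1$, we obtain $b_k\to a^*/R$ in $L^1$. Therefore
$\dot z_k\to\dot z^*$ in $L^1$. Along a subsequence, $\chi_k(\|z_k\|)\to1$ a.e.\ on
$\{a^*>0\}$.

\emph{Step 3: normality and bounds.} Fix $k$ and restrict the control by
$s\le s_k(t)+1$. Apply the nonsmooth maximum principle \cite[Theorem 9.3.1]{Vbook},
with the state constraints written in squared form and combined by a maximum. It gives
$\lambda\ge0$ and measures $\mu^i,\mu^{ij}=\mu^{ji}\ge0$, not all zero. The measures are
carried by the times at which the corresponding constraints are active, so they vanish
near $t=0$. It also gives a constant $\bar c$ with $|\bar c|\le\lambda c_0$ and
right-continuous arcs of bounded variation such that, along the $k$-th element,
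\begin{equation}\label{eq:adjk}
\begin{aligned}
dp_L^i&=s\,(b^ip_L^i-r^i)\,dt+z^i\,d\gamma^i,\\
dp_H^i&=-s\,b^ip_L^i\,dt-z^i\,d\gamma^i-\sum_{j\ne i}(y^i-y^j)\,d\mu^{ij}.
\end{aligned}
\end{equation}
Here $r^i\in\partial^C\la p_L^i,f^i(\cdot,u^i)\ra(x^i)$, and
\begin{gather*}
d\gamma^i=d\mu^i+\frac{s\,a^i\chi_k'(\|z^i\|)}{R\|z^i\|}\la p_L^i,z^i\ra\,dt,\\
p_H^i(T)=-\lambda\nabla g^i(y^i(T)),\quad p_L^i(T)=0,\quad
p_L^i(0)\in N_D(z^i(0))+\lambda\epsilon_kB .
\end{gather*}
Finally, for a.e.\ $t$, the pair $(s_k,w_k)$ maximizes
$s(h(w)-\bar c)-\lambda\epsilon_k(|s-s_k|+\mathbf 1_{w\ne w_k})$, where
\[h(w):=\sum_i\big[\la p_H^i,v^i\ra+\la p_L^i,f^i(x^i,u^i)-b^iz^i\ra
-\lambda\alpha^i\|u^i\|^2\big].\]
Varying $w$ and $s$ separately gives
\begin{equation}\label{eq:maxk}
h(w)\le h(w_k)+2\lambda\epsilon_k,\qquad h(w_k)\le\bar c+\lambda\epsilon_k,\qquad
h(w_k)\ge\bar c-\lambda\epsilon_k\ \text{ if }s_k>\tfrac12 .
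\end{equation}
Take $a=0$, and take $v^i$ and $f^i$ of length $\beta$ in the directions of $p_H^i$
and $p_L^i$. Then
\begin{equation}\label{eq:bound}
\beta\sum_i(\|p_H^i\|+\|p_L^i\|)\le\lambda(c_0+NK+3\epsilon_k)\quad\text{on }[0,T).
\end{equation}
Add the two equations \eqref{eq:adjk}, multiply by $y^i$, sum over $i$ and integrate by
parts. By \eqref{eq:bound},
\[\sum_{i<j}\int\|y^i-y^j\|^2d\mu^{ij}\le C\lambda N .\]
If $\lambda=0$, then $p_H=p_L=0$ and $\mu^{ij}=0$, and \eqref{eq:adjk} gives $\mu^i=0$.
This is excluded, so we may take $\lambda=1$.

\emph{Step 4: passage to the limit.} Put $\nu_L^i(t)=\gamma^i((t,T])$ and
$\nu_H^{ij}(t)=\mu^{ij}((t,T])$, and define $q$ by \eqref{eq:p}. Then $q$ is absolutely
continuous, and
\[
\dot q_L^i=s(b^ip_L^i-r^i)+\nu_L^i\dot z^i,\qquad
\dot q_H^i=-sb^ip_L^i-\nu_L^i\dot z^i-\sum_{j\ne i}\nu_H^{ij}(\dot y^i-\dot y^j).
\]
If $\|z^i(t)\|\ge R/2$, then $|\nu_L^i(t)|\le2(\|q_L^i(t)\|+\|p_L^i(t)\|)/R$. Otherwise
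$\nu_L^i(t)$ equals its value at the next time when $\|z^i\|=R/2$, or is zero if there
is no such time. Gronwall's lemma, applied backward to $\sup_{[t,T]}\|q_L^i\|$, bounds
$q_L^i$ and $\nu_L^i$ independently of $k$.

Along a subsequence, $q_k$ converges uniformly, $\bar c_k$ converges, $\nu_{H,k}$
converges pointwise by Helly's theorem, and $(\nu_{L,k},r_k)$ converges weakly$^*$ in
$L^\infty$. On each relatively open interval where $a^{i*}=0$ a.e., the function
$\nu^i_{L,k}$ is non-increasing. We may assume that it converges pointwise there and at
$0$ and $T$, and we choose the representative of $\nu_L^i$ accordingly. With Step 2,
this yields the stated properties of $\nu_H$ and $\nu_L$, conditions 1 and 3, and the
equations in 2.

For a.e.\ $t$, the weak limit $(\nu_L,r)(t)$ lies in the convex hull of the cluster
points of $(\nu_{L,k},r_k)(t)$, by Mazur's lemma. By \eqref{eq:maxk}, Step 2 and the
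closed graph of $\partial^C$, each cluster point satisfies 4, 5, the subgradient
inclusion, and $H_H=\lim\bar c_k$. Conditions 4--6 are affine inequalities or
equalities in $\nu_L$, so they pass to convex combinations. So does the formula for
$r^i$ in the $C^1$ case. \qed

\subsection{Packing and rearranging disks}

From now on $\delta$ is the reciprocal of an integer and is below a threshold that
depends only on $K,\beta,T$. The initial disks lie in $2KB$, so $R\le2KN^{-1/2}$ and
$\varrho\ge1/C$.

No packing of equal disks in the plane has density above $\pi/\sqrt{12}$ \cite{FT}.
Periodic repetition shows that a square of side $\ell$ contains at most
\begin{equation}\label{eq:count}
2(\ell+d)^2/(\sqrt3\,d^2)
\end{equation}
points of a $d$-separated set. If $\ell\ge2d$, it contains at least
$2(\ell-2d)^2/(\sqrt3\,d^2)$ points of a hexagonal lattice of spacing $d$, because their
Voronoi cells cover the concentric square of side $\ell-2d$.

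Let $\phi\ge0$ be Lipschitz and $y^1,\dots,y^N$ be $2R$-separated. Comparing $\phi$ with
its means on squares of side $N^{-1/4}$ and using \eqref{eq:count}, we get
\begin{equation}\label{eq:pack}
\frac1N\sum_i\phi(y^i)\le\varrho\int\phi+CN^{-1/4}\Big(\varrho\int\phi+\Lip\phi\Big).
\end{equation}

\begin{lemma}\label{lem:jump}
Let $(Y^i)$ and $(\tilde Y^i)$ be finite $d$-separated configurations with
$\|Y^i-\tilde Y^i\|\le\ell$ for all $i$. Then each $Y^i$ can be moved to $\tilde Y^i$ in
unit time, at speed at most $C(\ell+d)\delta^{-3}$, through $(1-C\delta)d$-separated
configurations.
\end{lemma}

\begin{proof}
We first treat a special case. Take a grid of half-open squares of side $L\ge2d$.
Suppose that $Y^i$ and $\tilde Y^i$ lie in the same square, and that every $\tilde Y^i$
is at distance at least $d$ from the grid lines. We claim that speed $CL\delta^{-2}$ and
separation $(1-\delta)d$ can be achieved. Note that a configuration which agrees with $Y$
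in some squares and with $\tilde Y$ in the others is $d$-separated.

\emph{A virtual motion in one square.} Let the square be centered at $0$, and keep the
outside points at rest. First contract $Y^i$ to $(1-t)Y^i$, $0\le t\le1/2$. The moving
points stay $d/2$-separated. Their distance to an outside point is at least
$\max\{tL/2,d-tL\}\ge d/3$. Next move each of them to a nearest vertex of the lattice
$(d/8)\Z^2$. These vertices are distinct, and the same holds for the points $\tilde Y^i/2$.

Every permutation of an $n\times n$ grid graph is a product of at most $3n$ rounds of
disjoint swaps of adjacent vertices \cite{ACG}. Apply this to the smallest such grid
covering $[-L/4,L/4]^2$, for which $n\le CL/d$. In a swap, the two points step aside by
$d/32$ in opposite directions, slide along the edge, and step back. Finally, move to
$\tilde Y^i/2$ and expand to $\tilde Y^i$. At unit speed this motion takes time at most
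$CL$. It stays in the square, and all distances remain at least $d/16$.

\emph{Magnification.} Let $\chi(r)=15r$ for $r\le2L$, and
$\chi(r)=(30L-\delta(r-2L))_+$ for $r\ge2L$. Color the squares periodically with
$(64/\delta)^2$ colors, so that the centers $c_Q$ of one color are $64L/\delta$-separated.
For one color and $\sigma\in[0,1]$, put
\[
\Gamma_\sigma(y):=y+\sigma\sum_Q\chi(\|y-c_Q\|)\frac{y-c_Q}{\|y-c_Q\|}.
\]
The summands have disjoint supports. The Jacobian of $\Gamma_\sigma$ is symmetric, with
eigenvalues in $[1-\delta,16]$. Hence $\Gamma_\sigma$ multiplies distances by at least
$1-\delta$. It moves points by at most $30L$, and $\Gamma_1$ is a homothety of ratio $16$
on each disk $c_Q+2LB$.

Let $\sigma$ go from $0$ to $1$. Then run the images under $\Gamma_1$ of the virtual
motions in all the squares of this color, and let $\sigma$ return to $0$. Two points at
virtual distance less than $d$ lie in one disk $c_Q+2LB$, so their true distance is at
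least $d$. All other pairs are at distance at least $(1-\delta)d$. Treating the colors in
turn proves the claim.

\emph{The general case.} Take $L=(\ell+d)/\delta$. Call \emph{sites} the points of a
hexagonal lattice of spacing $d'=(1-C_1\delta)d$ that are at distance at least $d$ from
the grid lines. For a large absolute constant $C_1$,
\[(L-4d)^2/d'^2\ge(L+2\ell+d)^2/d^2 .\]
So each square has at least as many sites as there are points $Y^i$ within $\ell$ of it.

We now use the claim repeatedly, with $d'$ in place of $d$. First move every $Y^i$ to a
site of its square. The initial and final squares of a point belong to a common
$2\times2$ block, in one of the four grids formed by such blocks. For each of these grids
in turn, transfer the points concerned to sites of their final squares. The count above
guarantees enough sites at every stage. The configuration $\tilde Y$ can also be moved to
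sites within its squares. One more use of the claim reaches that configuration of sites,
and we end with the reverse of the motion from $\tilde Y$.
\end{proof}

\subsection{From densities to disks}

Define
\[
W^i(y):=\{(v,e):\ v\in V^i,\ (F,e)\in E^i(y)\text{ for some $F$ with }\|F-v\|\le M^i\}.
\]
This set is compact and convex, and it contains $\beta B\times\{K\}$. It is $C$-Lipschitz
in $y$. Indeed, let $(v,e)\in W^i(y)$ and $\theta=K\|y-y'\|/\beta\le1$. Then
$(1-\theta)(v,e)+\theta(0,K)\in W^i(y')$, because $(1-\theta)(M^i+\theta\beta)\le M^i$.

An \emph{ideal path} of group $i$ is a pair $(y,e)$ with $(\dot y,e)\in W^i(y)$ a.e.
Its cost is $\mathcal J:=g^i(y(T))+\int e\,dt$. A pair is \emph{nearly ideal} if
$0\le e\le K$ and $(\dot y,e)$ is within $C\delta$ of $W^i(y)$ a.e.

\begin{lemma}\label{lem:repair}
Let $R\le\delta$ and $T\le T'\le T+C\delta$. Let $(Y^i,e^i)$ be nearly ideal on $[0,T']$,
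with the $Y^i$ Lipschitz, $2R(1-C\delta)$-separated, and $Y^i(0)=y_0^i$. Then, with a
larger $C$,
\[\frac{J^*}N\le\frac1N\sum_i\Big[g^i(Y^i(T'))+\int_0^{T'}e^i\,dt\Big]+C\delta .\]
\end{lemma}

\begin{proof}
Multiply all the arcs by $1+C\delta$ to restore the separation $2R$. Precede them by the
corresponding dilation of $y_0$, at speed at most $\beta$ and with $e^i=K$. The new pairs
are nearly ideal, say with constant $C_1$.

Let $(v',e')$ be the point of $W^i(Y^i)$ nearest to $(\dot Y^i,e^i)$, and let
$\theta=C_1\delta/\beta$. Then $(1-\theta)\dot Y^i=(1-\theta)v'+\theta v''$ with
$\|v''\|\le\beta$. Hence $((1-\theta)\dot Y^i,(1-\theta)e'+\theta K)\in W^i(Y^i)$. Take one
more convex combination, with weight $KR/\beta$ on $(0,K)\in E^i(Y^i)$. This gives a common
factor $\gamma\in[1-C\delta,1]$ and measurable controls $u^i$ with
\[
\gamma\dot Y^i\in V^i,\qquad\|f^i(Y^i,u^i)-\gamma\dot Y^i\|\le M^i-KR,\qquad
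\alpha^i\|u^i\|^2\le e^i+C\delta .
\]
Put $y^i(t)=Y^i(\gamma t)$ on $[0,T]$, and rescale $u^i$ in the same way. The untruncated
sweeping process
\[\dot z^i=f^i(y^i+z^i,u^i)-\dot y^i-\xi^i,\qquad\xi^i\in N_D(z^i),\qquad z^i(0)=0,\]
has a solution, since $D$ is convex and the drift is bounded, measurable in $t$ and
Lipschitz in $z^i$ \cite{ET}. As $\la\xi^i,\dot z^i\ra=0$ a.e., we have
$\|\xi^i\|\le\|f^i(y^i+z^i,u^i)-\dot y^i\|\le M^i$. We have thus built a process. Its cost
obeys the stated bound, and \eqref{eq:flat} concludes.
\end{proof}

Fix a smooth even probability density $\eta_1$ supported in $B$. Put
$\eta_\epsilon=\epsilon^{-2}\eta_1(\cdot/\epsilon)$ and $\eta=\eta_{\delta^4}$, so that
$\Lip\eta\le C\delta^{-12}$. A \emph{mixed strategy} assigns to each $i$ a finitely
supported probability on the ideal paths of group $i$ that start at $y_0^i$. Let $\E$
denote the average over $i$ and these probabilities, and put
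\[\rho(t,y):=\E\,\eta(y-y(t)).\]

\begin{proposition}\label{prop:real}
There is an absolute constant $C_*\ge200$ with the following property. Suppose that
\begin{equation}\label{eq:N}
\log N\ge C_*\log(1/\delta)\,\log\big(2\min\{\kappa,1/\delta\}\big).
\end{equation}
If a mixed strategy satisfies $\rho\le(1+C\delta)\varrho$ everywhere, then, with a larger
$C$, we have $J^*/N\le\E\mathcal J+C\delta$.
\end{proposition}

\begin{proof}
Let $\mathcal V=\delta^4\Z^2\cap2KB$, so that $\#\mathcal V\le\delta^{-9}$. A \emph{plan}
consists of finitely many deterministic \emph{nodes} in $[0,T)$, including $0$, and of a
random nearly ideal pair $(Y^i,e^i)$ for each $i$. On each \emph{step} from one node to the
next (or to $T$), $Y^i$ is affine with velocity in $\mathcal V$. It is right-continuous and
may jump at the nodes, with $Y^i(0-)=y_0^i$. The \emph{budget} of the plan is the sum over
the nodes of the largest possible jump at that node.

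Let $\rho_v(t,\cdot)$ be the density of
$\frac1N\sum_i\operatorname{Prob}(Y^i(t)\in\cdot\,,\ \dot Y^i(t)=v)$, and let $S_v(t)$ be
its support. Within a step, both are translated with velocity $v$. For $\lambda$ a power of
$\delta$, the plan is \emph{$(n,\lambda)$-sorted} if its nodes are the multiples of
$T\lambda$ and, at each time, every set of diameter at most $\lambda$ meets at most $n$ of
the $S_v(t)$. We shall build a plan, reduce $n$ to $1$, and then sample it.

\emph{Step 1: a first plan.} Let $\zeta$ have density $\eta$. If $\kappa>1/\delta$, let
$(Z^i,e^i)$ be the random ideal path of group $i$, translated by an independent $\zeta$.

If $\kappa\le1/\delta$, let $\mathbf 1_j$ be the indicator of type $j$, and define
$r_j,b_j,e_j$ by
\begin{align*}
r_j(t,y)&=\delta/\kappa+\E\big[\mathbf 1_j\,\eta(y-y(t))\big],\\
r_j\,(b_j,e_j)&=(\delta/\kappa)(0,K)+\E\big[\mathbf 1_j\,\eta(y-y(t))\,(\dot y(t),e(t))\big].
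\end{align*}
Then $\partial_tr_j+\operatorname{div}(r_jb_j)=0$. Since $r_j\ge\delta^2$, we have
$\Lip b_j\le C\delta^{-14}$. By convexity, $(b_j,e_j)(t,y)$ is within $C\delta^4$ of $W^i(y)$
for $i$ of type $j$. For such $i$, let $\dot Z^i=b_j(t,Z^i)$, $Z^i(0)=y_0^i+\zeta$, and
$e^i=e_j(t,Z^i)$. The flow of $b_j$ transports $r_j$, so the paths of type $j$ have density
at most $r_j$. They stay in a disk of radius $C$.

In both cases the pairs $(Z^i,e^i)$ are nearly ideal, their total density is at most
$(1+C\delta)\varrho$, and their mean expected cost is at most $\E\mathcal J+C\delta$.

Take as nodes the multiples of $T\delta^{60}$. On each step, replace $e^i$ by its mean.
Replace $Z^i$ by the affine path with the same starting point whose velocity is the mean of
$\dot Z^i$, rounded coordinatewise to $\mathcal V$. Finally, translate the whole path by an
independent vector with density $\eta_{\delta^{19}}$. This is a plan with budget at most
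$C\delta^4$. Its total density is at most $(1+C\delta)\varrho$, since the replacement moves
points by at most $C\delta^{60}$ and $\Lip\eta_{\delta^{19}}\le C\delta^{-57}$.

If $\kappa\le1/\delta$, two paths of one type that come within $\delta^{19}$ of each other
have mean velocities within $C\delta^5$ of each other. Rounding such velocities gives at most
four values. So the plan is $(n_0,\delta^{60})$-sorted, with $n_0=4\kappa$ if
$\kappa\le1/\delta$ and $n_0=\delta^{-9}$ otherwise.

\emph{Step 2: forming lanes.} We claim that an $(n,\lambda)$-sorted plan with
$\lambda\le\delta^{60}$ can be made $(\lceil n/2\rceil,\delta^{250}\lambda)$-sorted, with the
following changes:
\begin{itemize}
\item the velocities and the $e^i$ are unchanged, and positions change by at most $\delta^5$;
\item the budget grows by at most $C\delta^5$;
\item the bound on the total density is multiplied by at most $1+C\delta^2$.
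\end{itemize}

Put $L=\delta\lambda$ and cut time into slabs of length $TL$. Consider the four grids of side
$L$ obtained by the shifts $\{0,L/2\}^2$. Write $\sigma Q$ for the closed square concentric
with $Q$ of side $\sigma L$. The squares $\frac12Q$ of the four grids cover the plane. During
one slab, at most $n$ supports come within $L$ of a given $Q$, since at the start of the slab
they all meet a set of diameter $CL\le\lambda$. For each $Q$ and each slab, group these
velocities in pairs, with at most one left over. Choose a $(C/L)$-Lipschitz function $\phi_Q$
with values in $[0,1]$, equal to $1$ on $\frac34Q$ and to $0$ outside $\frac78Q$.

We make one pass for each grid. In pass $l=1,\dots,4$, put $\epsilon=\delta^{50l}\lambda$, and
let $A$ bound the current total density. First translate each path by an independent vector
with density $\eta_\epsilon$. The bound $A$ persists, and each $\rho_v$ becomes
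$(CA/\epsilon)$-Lipschitz. Then cut time into substeps of length $T\epsilon\delta^{25}$, and
put $w=\epsilon\delta^{30}$.

Fix a substep starting at $t_0$, a square $Q$, and one of its pairs $(v,v')$. Let $\mathbf n$
be a unit vector orthogonal to $v-v'$. The phase
\[s(t,y):=\la\mathbf n,\,y-(t-t_0)v\ra/w\pmod 1\]
is constant along the paths with velocity $v$ and along those with velocity $v'$. At time
$t_0$, put
\[\hat\rho:=\rho_v+\rho_{v'}+2A\delta^{11},\qquad\theta:=(\rho_v+A\delta^{11})/\hat\rho .\]
Then $\theta$ and $1-\theta$ are at least $\delta^{11}/2$, and
$\Lip\theta\le C\delta^{-11}/\epsilon$. Let $I_v(y)$ and $I_{v'}(y)$ be the intervals
$[0,\theta(y)]$ and $[\theta(y),1]$, each shrunk about its midpoint by the factor
$1-\delta^2$. Every endpoint moves by at least $\delta^{13}/4$. Therefore, modulo $1$,
\begin{equation}\label{eq:gap}
\operatorname{dist}\big(I_v(o),I_{v'}(o')\big)\ge\tfrac12\delta^{13}-C\delta^{14}
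\ge\tfrac14\delta^{13}\qquad\text{if }\|o-o'\|\le C\epsilon\delta^{25}.
\end{equation}

Tile the plane by square cells of side $w$, with two sides on the lines $s(t_0,\cdot)=0$.
Consider a path with velocity $v$ that lies at time $t_0$ in the cell with center $o$. With
probability $\phi_Q(o)$, move it to a uniformly distributed point of that cell with phase in
$I_v(o)$. Keep this displacement during the substep and remove it at the end. Do the same for
$v'$, and for all pairs, squares and substeps. Since $\phi_Q$ vanishes near $\partial Q$, the
operations of different squares do not interact. The pass moves points by at most $2\epsilon$,
and it adds at most $\epsilon+4w/(\epsilon\delta^{25})\le C\delta^5$ to the budget.

We check the density at a point $(t,y)$. Let $o$ and $o'$ be the centers of the cells that
contain $y-(t-t_0)v$ and $y-(t-t_0)v'$. The mean of $\rho_v(t_0,\cdot)$ over the first cell is
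at most $\rho_v(t_0,o)+A\delta^{11}=\theta(o)\hat\rho(o)$. So the new density of $v$ is at most
\[
(1-\phi_Q(o))\,\rho_v(t,y)+\phi_Q(o)\,\frac{\hat\rho(o)}{1-\delta^2}\,
\mathbf 1_{s(t,y)\in I_v(o)} ,
\]
and likewise for $v'$ and $o'$. By \eqref{eq:gap}, at most one of the two indicators is nonzero.
On the scale $\epsilon\delta^{25}$, the functions $\phi_Q$, $\rho_v/A$ and $\rho_{v'}/A$ vary by
at most $C\delta^{25}$. Hence the two new densities add up to at most
\[(\rho_v+\rho_{v'})(t,y)/(1-\delta^2)+CA\delta^{11}.\]
There are at most $\delta^{-9}$ pairs, so the new total density is at most $(1+C\delta^2)A$.

All paths with velocity $v$ or $v'$ that are near $\frac23Q$ come from cells where $\phi_Q=1$.
By \eqref{eq:gap}, the parts of $S_v(t)$ and $S_{v'}(t)$ in $\frac23Q$ are now at distance at
least $w\delta^{13}/4=\epsilon\delta^{43}/4$. The later passes move points by at most
$3\epsilon\delta^{50}$ in total, so half of this distance survives in $\frac35Q$. A set of
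diameter $\delta^{250}\lambda$ lies in some $\frac35Q$. After the four passes, it meets only
supports of velocities listed for $Q$, and at most one from each pair. Adding nodes without
jumps completes the proof of the claim.

Apply the claim $\lceil\log_2n_0\rceil\le C\log(1/\delta)$ times. We obtain a $(1,\lambda)$-sorted
plan with
\[\lambda=\delta^{60+250\lceil\log_2n_0\rceil}.\]
Its budget is at most $C\delta^4$, its total density is at most $(1+C\delta)\varrho$, and its mean
expected cost is at most $\E\mathcal J+C\delta$.

\emph{Step 3: sampling.} Put $\ell=\delta^5\lambda$. Since $n_0\le(2\min\{\kappa,1/\delta\})^9$,
condition \eqref{eq:N} with a large absolute $C_*$ gives $N\ge\ell^{-6}$, and so $R\le C\ell^3$.
Draw the $N$ paths independently. Fix a node and a square of a grid of side $\ell$. By
Hoeffding's inequality, the number of points in the square exceeds its mean by
$\delta N\varrho\ell^2$ with probability at most
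\[\exp(-2\delta^2\varrho^2\ell^4N)\le e^{-1/\ell}.\]
Only $C\ell^{-3}$ choices of node and square matter. The mean cost exceeds its expectation by
$\delta$ with probability at most $e^{-\delta^2N/C}$. So there is an outcome in which every path
lies in the support of its velocity, all the counts are at most $(1+C\delta)N\varrho\ell^2$, and
the mean cost is at most $\E\mathcal J+C\delta$.

For a suitable $C_2$, a hexagonal lattice of spacing $d=2R(1-C_2\delta)$ has at least that many
points in each square. At each node, shift the paths to distinct lattice points of their squares,
and keep these shifts during the step. Paths with equal velocities remain $d$-separated. Paths with
different velocities remain at distance at least $\lambda-3\ell\ge d$.

There are $1/\lambda$ nodes. Thus the sum over the nodes of $d$ plus the largest jump is at most
$C\delta^4+(3\ell+d)/\lambda\le C\delta^4$. At each node, interrupt the plan and carry out the jumps
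by Lemma~\ref{lem:jump}, at speed at most $\beta$ and with $e^i=K$. The interruptions last at most
$C\delta$ in total. Lemma~\ref{lem:repair} now gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: sufficiency.} Fix a field of multipliers and put
\[\mathcal D:=\frac1N\sum_i\psi^i(0,y_0^i)-\varrho\iint P .\]
Along a process we have $v^i=f^i(x^i,u^i)-\xi^i-\dot z^i$. Therefore
\[
\frac d{dt}\psi^i(t,y^i)=\partial_t\psi^i-h^i-\alpha^i\|u^i\|^2
+\la\hat p_L^i,\ \dot z^i+f^i(y^i,u^i)-f^i(x^i,u^i)\ra .
\]
Since $\|z^i\|\le R$, an integration by parts bounds the integral of the last term by
$CR\|\hat p_L^i\|_{C^1}\le C\omega$. Let $S$ be the expression inside the absolute value in
$\Delta_4$. Integrating and averaging over $i$ gives
\[\big|J_H/N-\mathcal D-\Delta_1-\Delta_2-\Delta_3-S\big|\le C\omega .\]
By \eqref{eq:pack}, $S\ge-C\omega$, so $|S-\Delta_4|\le C\omega$. Hence every process satisfies
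\begin{equation}\label{eq:id}
|J_H/N-\mathcal D-\Delta|\le C\omega,\qquad\text{and so}\qquad\mathcal D\le J^*/N+C\omega .
\end{equation}
Statement 1 follows.

\emph{Step 2: the pressure.} Let $1/\delta=\lfloor1/\eps_N\rfloor$. If $\delta$ is above our
threshold, then $\eps_N\ge1/C$. In that case statement 2 holds with the zero field, for which
$\Delta=J_H/N\le C$. Assume now that $\delta$ is small. We have $\delta\le2\eps_N$ and
\[\log(1/\delta)\le c\max\big\{\log N/\log(2\kappa),\ \sqrt{\log N}\big\}.\]
For a small absolute $c$, this implies \eqref{eq:N}. In particular $N\ge\delta^{-100}$.

Divide $[0,T]$ into intervals $I_l$ of length $T\delta^{13}$. Let $\bar J$ be the infimum of
$\E\mathcal J$ over the mixed strategies with
\begin{equation}\label{eq:relax}
\frac1{|I_l|}\int_{I_l}\rho(t,y)\,dt\le(1+2\delta)\varrho\qquad\text{for all $l$ and all }y\in\Omega+B .
\end{equation}
Since $|\partial_t\rho|\le C\delta^{-12}$, such strategies satisfy $\rho\le(1+C\delta)\varrho$.
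Proposition~\ref{prop:real} gives
\begin{equation}\label{eq:upper}
J^*/N\le\bar J+C\delta .
\end{equation}

The cost and the constraints are affine on the convex set of mixed strategies. By \eqref{eq:pack},
resting with $e=K$ satisfies \eqref{eq:relax} with the margin $\delta\varrho$. This is Slater's
condition in a space of continuous functions. Under it there is no duality gap and the dual problem
has a solution \cite[Section 8.6]{Lu}. So there are measures $\pi_l\ge0$ on $\Omega+B$, of total mass
$|\pi|$, for which $\bar J$ is the unconstrained infimum of the Lagrangian.

Put $P_0(t,\cdot)=\eta*\pi_l/|I_l|$ for $t\in I_l$, and $P_0=0$ for $t<0$. For $-1\le t\le T$, let
\[
\psi_0^i(t,y):=\inf\Big\{g^i(y(T))+\int_t^T\big[e(s)+P_0(s,y(s))\big]ds\Big\},
\]
where the infimum is over the ideal paths of group $i$ with $y(t)=y$. The duality relation reads
\begin{equation}\label{eq:dual}
\bar J=\frac1N\sum_i\psi_0^i(0,y_0^i)-(1+2\delta)\varrho|\pi| .
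\end{equation}
Evaluating the Lagrangian at rest gives $0\le\bar J\le C-\delta\varrho|\pi|$. Thus
\[\varrho|\pi|\le C/\delta,\qquad P_0\le C\delta^{-22},\qquad\int_0^T\Lip P_0\,dt\le C\delta^{-13}.\]

\emph{Step 3: the field.} Since $W^i$ is Lipschitz, Filippov's theorem shows that $\psi_0^i$ is
$C\delta^{-13}$-Lipschitz in $y$. By dynamic programming, it is $C\delta^{-22}$-Lipschitz in $(t,y)$.
Every point of $W^i(y)$ is the initial value of a continuous $(\dot y,e)$ along an ideal path,
obtained by projecting that point onto $W^i(y(s))$. Hence, almost everywhere,
\[
\max_{(v,e)\in W^i(y)}\big[\la p,v\ra-e\big]-\partial_t\psi_0^i\le P_0,\qquad p:=-\nabla_y\psi_0^i .
\]
This maximum is over $v\in V^i$, $(F,e)\in E^i(y)$ and $\xi\in M^iB$, subject to $F-\xi-v=0$. The
values of $F-\xi-v$ cover a neighborhood of $0$, so the constraint has a multiplier. That is, the
maximum equals
\[\min_{p_L}\mathcal H^i(y,p-p_L,p_L).\]
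Let $p_{L,0}^i(t,y)$ be the minimizer of least norm, which is measurable. From
$M^i\|p_{L,0}^i\|-K\le K\|p\|$ we get $\|p_{L,0}^i\|\le C\delta^{-22}$.

Convolve $\psi_0^i$, $p_{L,0}^i$ and $P_0$ with one smooth space-time probability kernel of radius
$\delta^{23}$ that uses only earlier times. Call the results $\tilde\psi^i$, $\hat p_L^i$ and $P$. The
function $\mathcal H^i$ is convex in $(p_H,p_L)$ and $K\|p_L\|$-Lipschitz in $y$. By Jensen's
inequality, the first inequality in \eqref{eq:field} holds up to $C\delta$. So does the second, because
$|\tilde\psi^i-\psi_0^i|\le C\delta$. Both hold exactly for
\[\psi^i:=\tilde\psi^i-C\delta(1+T-t).\]
We have $\|\hat p_L^i\|_{C^1}\le C\delta^{-45}$ and $\iint P\le|\pi|$. It follows that
\[\omega\le C(N^{-1/4}\delta^{-13}+N^{-1/2}\delta^{-45})\le C\delta .\]
By \eqref{eq:upper}, \eqref{eq:dual} and \eqref{eq:id},
\[J^*/N+2\delta\varrho|\pi|-C\delta\le\mathcal D\le J^*/N+C\delta .\]
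Hence $\varrho\iint P\le\varrho|\pi|\le C$ and $|\mathcal D-J^*/N|\le C\delta$. Statement 2 now follows
from \eqref{eq:id}. \qed

\section{Crowd motion example}\label{sec:ex}

Take identical groups with $f(x,u)=u$, $U=B$, $M=1$, $V=3B$, $\alpha=0$ and $g=\frac12\|\cdot\|^2$, and
let $T=1/50$. The initial centers are the points of $2R\Z^2$ in $B$. Assumptions A1--A6 hold with $K$ and
$\beta$ independent of $R\le1$; for A6, use the closure theorem and the convexity of $\|u\|^2$. We let
$R\to0$, so that $4R^2N\to\pi$. With $k:=(3/4)^{1/4}$, we have $\varrho=1/(4R^2Nk^2)$.

\emph{An extremal that is not optimal.} Let everybody rest, with $x^i=y^i=y_0^i$ and $u^i=0$. Take
$q_L=0$, $\nu_L=0$ and $q_H^i=-y_0^i$. For two horizontal neighbors and $t<T$, let $2R\nu_H^{ij}$ be the
sum of the abscissas of the centers to the right of their contact, in the same row. This sum is
nonnegative because each row is symmetric. Treat vertical neighbors in the same way, and set all other
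$\nu_H^{ij}$ to zero. The sums telescope, so $p_H=0$ on $[0,T)$. Thus conditions 2--6 of
Theorem~\ref{thm:exact} hold, with bounds of the order given in condition 1. The cost per group tends
to $1/4$.

\emph{The optimal value.} We show that
\[\frac{J^*}N\to\Lambda:=\int_0^1\max\{s-2T,ks\}^2\,s\,ds\approx0.225 .\]
Put $\Psi_t(y)=\max\{1-2t/\|y\|,k\}\,y$, with $\Psi_t(0)=0$. The paths $\Psi_t(y_0^i)$ have speed at most
$2$, so they are ideal with $e=0$. The map $\Psi_t$ is injective and $1$-Lipschitz, with Jacobian at least
$k^2$. Comparing a Riemann sum with its integral gives $\rho\le\varrho+CR\delta^{-12}$. With $\delta$ as in
the proof of Theorem~\ref{thm:main}, Proposition~\ref{prop:real} yields $\limsup J^*/N\le\Lambda$.

For the lower bound we exhibit a field. Let $r_1=2Tk/(1-k)$ and fix a small $\epsilon>0$. Choose a smooth
non-decreasing $G$ with $G(s)\ge\frac12\max\{s,r_1\}^2$, and with equality for $|s-r_1|\ge\epsilon$. Choose a
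smooth non-decreasing $Z$ with $Z=0$ on $[0,T-\epsilon]$ and $Z(T)=1$. Put
\begin{gather*}
\phi(t,y)=G(\|y\|-2(T-t)),\qquad Q(y)=G(\|y\|)-\tfrac12\|y\|^2,\\
\psi=\phi-ZQ,\qquad\hat p_L=-\nabla_y\phi,\qquad\hat p_H=Z\nabla Q,\qquad P=Z'Q+3Z\|\nabla Q\| .
\end{gather*}
Here $\mathcal H=3\|\hat p_H\|+2\|\hat p_L\|$, and \eqref{eq:field} holds with equalities. As $R\to0$, we
have $\omega\to0$, and $\mathcal D$ tends to
\[
\int_0^1\max\{s-2T,r_1\}^2s\,ds-\int_0^{r_1/k}(r_1^2-k^2s^2)\,s\,ds+O(\epsilon)=\Lambda+O(\epsilon).
\]
By \eqref{eq:id}, $\liminf J^*/N\ge\Lambda$.

For this field, \eqref{eq:id} gives the resting strategy the limiting defect $\frac14-\Lambda+O(\epsilon)$,
while optimal strategies have limiting defect $O(\epsilon)$. The pressure therefore detects a loss that
the multipliers of the pairs do not. It is supported in the central disk of radius $r_1+\epsilon$, just
before the final time. Where $\hat p_L\ne0$, the maximum conditions select full effort and full reaction
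toward the exit.

\section{Conclusion}\label{sec:concl}

Under A1--A6, optimal strategies of the bilevel sweeping crowd problem satisfy a normal maximum principle
whose bounds per group do not depend on the size of the crowd. When the multipliers of the pairs are
replaced by a pressure, the conditions become necessary and sufficient for global optimality, in the mean
over the groups and up to the error $C\eps_N$.

We have not tried to optimize the constant $c$, and the value given by the proof is very small. Both
theorems use that every disk can stop and can move in all directions. Degenerate sets $V^i$, rooms with
walls, and the upper level sweeping process proposed in \cite{source} are not covered and are left for
future work.

\begin{thebibliography}{99}
\bibitem{source} T.H. Cao, N.T. Khalil, B.S. Mordukhovich, D. Nguyen, F.L. Pereira. Crowd motion paradigm
modeled by a bilevel sweeping control problem. arXiv:2104.09673 (2021).
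\bibitem{KP19} N.T. Khalil, F.L. Pereira. A framework for the control of bilevel sweeping processes.
Proc.\ 58th IEEE Conference on Decision and Control (2019).
\bibitem{PK21} F.L. Pereira, N.T. Khalil. A maximum principle for a time-optimal bilevel sweeping control
problem. arXiv:2109.08457 (2021).
\bibitem{AKP} A.V. Arutyunov, D.Yu. Karamzin, F.L. Pereira. The maximum principle for optimal control
problems with state constraints by R.V. Gamkrelidze: revisited. J. Optim. Theory Appl. 149, 474--493 (2011).
\bibitem{CZ} S. Chamoun, V. Zeidan. Optimal control for coupled sweeping processes under minimal
assumptions. arXiv:2409.07722 (2024).
\bibitem{BRB} P. Bettiol, J. Rouot, P. Bruneau. Necessary conditions for free end-time sweeping process
problems. arXiv:2610.09750 (2026).
\bibitem{CMNP} T.H. Cao, B.S. Mordukhovich, T. Nguyen, T. Phung. Optimal control of prox-regular sweeping
processes with variable time. arXiv:2610.13327 (2026).
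\bibitem{V93} R. Vinter. Convex duality and nonlinear optimal control. SIAM J. Control Optim. 31, 518--538
(1993).
\bibitem{CMS} P. Cardaliaguet, A.R. M\'esz\'aros, F. Santambrogio. First order mean field games with density
constraints: pressure equals price. SIAM J. Control Optim. 54, 2672--2709 (2016).
\bibitem{MRSV} B. Maury, A. Roudneff-Chupin, F. Santambrogio, J. Venel. Handling congestion in crowd motion
modeling. arXiv:1101.4102 (2011).
\bibitem{CC} A. Cesaroni, M. Cirant. 1-dimensional multi-agent optimal control with aggregation and distance
constraints: qualitative properties and mean-field limit. arXiv:2003.01980 (2020).
\bibitem{BB} U. Bindini, G. Bouchitt\'e. Relaxed many-body optimal transport and related asymptotics.
arXiv:2210.06532 (2022).
\bibitem{DM} A.Ya. Dubovitskii, A.A. Milyutin. Extremum problems in the presence of restrictions. USSR
Comput. Math. Math. Phys. 5(3), 1--80 (1965).
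\bibitem{AE} J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. Math. Oper.
Res. 1, 225--245 (1976).
\bibitem{DFKMS} E.D. Demaine, S.P. Fekete, P. Keldenich, H. Meijer, C. Scheffer. Coordinated motion planning:
reconfiguring a swarm of labeled robots with bounded stretch. arXiv:1801.01689 (2018).
\bibitem{GN} A. Garroni, V. Nesi. Rigidity and lack of rigidity for solenoidal matrix fields. Proc. R. Soc.
Lond. A 460, 1789--1806 (2004).
\bibitem{Vbook} R. Vinter. Optimal Control. Birkh\"auser (2000).
\bibitem{FT} L. Fejes T\'oth. Lagerungen in der Ebene, auf der Kugel und im Raum. Springer (1953).
\bibitem{ACG} N. Alon, F.R.K. Chung, R.L. Graham. Routing permutations on graphs via matchings. SIAM J.
Discrete Math. 7, 513--530 (1994).
\bibitem{ET} J.F. Edmond, L. Thibault. Relaxation of an optimal control problem involving a perturbed
sweeping process. Math. Program. 104, 347--373 (2005).
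\bibitem{Lu} D.G. Luenberger. Optimization by Vector Space Methods. Wiley (1969).
\end{thebibliography}

\end{document}
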